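\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Gk}{G_N^{(k)}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cav}[1]{\left\langle #1\right\rangle^{-}}
\newcommand{\TV}[1]{\big\| #1\big\|_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
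\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Sharp local independence for decomposable spin glasses\\ with concentrated overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total variation distance between the quenched law of $k$ spins and a product measure. The Hamiltonians are decomposable in the sense of Wee and Tatikonda, with cavity fields that are Gaussian projections of a vector in $\R^M$. Under their hypotheses we improve the mean-square rate from $M^{-1/2+\epsilon}$ to the optimal $M^{-1}$. If the thin-shell and overlap fluctuations have exponential moments at scale $M^{-1/2}$, and single spins have bounded moments, the distance is $O(k/\sqrt M)$ in every $L^p$, uniformly in $k$. If in addition the spins are bounded, with a common nondegenerate reference measure, no product measure achieves a smaller order for $2\le k\le c\sqrt M$. For the $N$-spin Sherrington-Kirkpatrick model strictly inside the Almeida-Thouless region, we deduce that $k$ spins are asymptotically independent if and only if $k=o(\sqrt N)$. We also compute the limiting distance to the nearest product measure in that model when $k/\sqrt N$ converges.
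\end{abstract}

\tableofcontents

\section{Introduction}

In the replica-symmetric phase of a mean-field spin glass, a few spins sampled from the Gibbs measure behave almost independently. Wee and Tatikonda \cite{WT} gave a general explanation of this \emph{local independence}. They remove $k$ sites and show that the fields acting on these sites decouple, provided that the remaining system has thin-shell and overlap concentration.

Their theorem treats $k$ as fixed, and its rate is weaker than the one known for the Sherrington-Kirkpatrick (SK) model. It leaves open how accurate the product approximation is, how many spins can be independent at once, and what replaces the product measure when there are too many. This paper answers these questions in the same framework, under concentration hypotheses that we verify for the SK model strictly inside the Almeida-Thouless (AT) region.

\subsection{Main results}

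Let $\Gk$ be the Gibbs marginal of the first $k$ out of $N$ spins, for fixed disorder. In a decomposable Hamiltonian (Definition \ref{def:dec}), spin $j\le k$ feels the field $g_j\cdot w$. Here $g_j$ is a standard Gaussian vector and $w\in\R^M$ is a function of the other spins. In applications $M$ is of order $N$. The cavity method predicts an explicit product approximation $\GG$ to $\Gk$. For decomposable Hamiltonians and fixed $k$, the main theorem of \cite{WT} gives
\begin{equation}\label{eq:WT}
\E\TV{\Gk-\GG}^{2p}\le K(k,p,\epsilon)\,N^{-1/2+\epsilon}.
\end{equation}
The exponent is halved when the limiting overlap is zero. To state lower bounds, we put
\[
\cD(G):=\inf\big\{\TV{G-\Pi}:\ \Pi\text{ a product probability measure on }\R^k\big\}.
\]
Our results are the following.
\begin{itemize}
\item Theorem \ref{thm:fixed} replaces the right side of \eqref{eq:WT} by $K/M$, under the same hypotheses and whether or not the limiting overlap vanishes.

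\item Theorem \ref{thm:main} gives the bound $K(p)(k^2/M)^p$ for all $k$. It assumes exponential moments for the thin-shell and overlap fluctuations, and moment bounds for single spins. With only second moments of the fluctuations, local independence can already fail at $k=\lceil\log M\rceil$.

\item Theorem \ref{thm:lower} gives the matching bound $\E\cD(\Gk)\ge ck/\sqrt M$ for $2\le k\le c\sqrt M$. It holds in \emph{every} model covered by Theorem \ref{thm:main} whose spins are bounded and share a deterministic, nondegenerate reference measure.

\item Theorem \ref{thm:window} treats $k\sim\kappa\sqrt M$ in these models, assuming all exponential moments and a central limit theorem for four centered overlaps. The marginal is then close to an explicit Gibbs measure with pair interactions, and $\cD(\Gk)$ has an explicit limit.

\item Theorem \ref{thm:SK} applies this to the SK model with inverse temperature $\beta$, field $h$ and replica-symmetric overlap $q$. Let $A=\E\cosh^{-4}(h+\beta\sqrt q Z)$ with $Z$ standard Gaussian. If $\beta^2A<1$ and $k/\sqrt N\to\kappa\in[0,\infty]$, then
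\begin{equation}\label{eq:profile}
\cD(\Gk)\longrightarrow\erf\left(\frac{\kappa\,\beta\,(1-q)}{4\sqrt{1-\beta^2A}}\right)\quad\text{in probability}.
\end{equation}
\end{itemize}

\subsection{Outline of the general result: Theorem \ref{thm:main}}

Let $\cav{\cdot}$ be the Gibbs average without the first $k$ spins. Put $v=w-\cav{w}$, and let $s$ be the typical value of $|v|^2$. When the $k$ spins do not interact directly, the density of $\Gk$ with respect to $\GG$ is proportional to
\[
L(x)=\cav{\exp\big(g_x\cdot v-s|x|^2/2\big)},\qquad g_x:=\sum_{j\le k}x_jg_j .
\]
The argument of \cite{WT} approximates the joint law of the $k$ fields by a projection theorem for bounded Lipschitz functions, and then truncates the exponential. We work with $L(x)$ directly. For fixed $x$ it involves only one Gaussian vector, $g_x$. The measure $\GG$ sees the vectors $g_j$ only along $\cav{w}$, so the orthogonal components can be integrated exactly.

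Each moment of $L$ then becomes a replica average of an exponential, whose exponent is of order $k$ times an overlap fluctuation. Since $v$ is centered, the low-order terms cancel in the moments of $L-1$. This gives $L-1=O(k/\sqrt M)$, with no constant that grows exponentially in $k$.

The lower bound comes from the quadratic term of $L$. It couples spins $i$ and $j$ with strength about $g_i^\top\Sigma g_j$, where $\Sigma$ is essentially the covariance of $w$. This coupling has variance $\Tr\Sigma^2\ge(\Tr\Sigma)^2/M\simeq s^2/M$, and there are about $k^2/2$ pairs.

\subsection{Related work}

\paragraph{A fixed number of spins.}
For the SK model with $\beta<1/2$, Talagrand \cite[Theorem 1.4.15]{Tal1} bounds the mean-square distance to a product measure by $K(k)/N$. His argument uses that the spins are $\pm1$. Computing moments of cavity averages with replicas, as we do, also goes back to him \cite[Section 1.7]{Tal1}. Likelihood ratios with respect to a cavity measure are used by S\'aenz and Sur \cite{SS} for generalized linear models. Mordecki, Rahman and S\'aenz \cite{MRS} use them for one SK spin at high temperature, with mean-square rate $N^{-1/8}$.

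\paragraph{A growing number of spins.}
For nondegenerate mean-field models without disorder, blocks of size $o(N)$ decouple at high temperature \cite{BZ,Lac}. L\"owe \cite{Low} treats the Hopfield model with $o(N)$ patterns. Arnese and Lacker \cite{AL} obtain the sharp range $k=o(\sqrt N)$ for typical marginals of log-concave measures with two-sided Hessian bounds. Their result without log-concavity applies to the SK model when its covariance matrix is bounded. It reaches $k$ of order $\log N/\log\log N$, in the bounded-Lipschitz distance.

\paragraph{Overlap fluctuations.}
Lopatto \cite{Lop} proved replica symmetry up to the AT line. Strictly inside that region, Kusuoka and Nakajima \cite{KN} proved an $O(1/N)$ mean-square bound and a central limit theorem for the overlap. They also identified the variance $A/(1-\beta^2A)$ that enters \eqref{eq:profile}. We need exponential moments and a joint limit law. Results of both kinds are classical under high-temperature conditions; see \cite[Section 1.10]{Tal1}, \cite[Section 13.7]{Tal2} and \cite{GT}. We derive the versions we need from a large deviation bound in \cite{KN}, using Talagrand's cavity computation.

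\paragraph{Tools for the critical window.}
Comparing a partition function in $L^2$ with the exponential of a simpler statistic is in the spirit of \cite{ALR}. Controlling a kernel by its four-cycles comes from quasi-random graphs \cite{CGW}. The central limit theorem for quadratic forms is classical \cite{dJ}.

\subsection{Organization and notation}

\paragraph{Organization.}
Section \ref{sec:general} gives the upper bounds, Section \ref{sec:lower} the lower bound and the critical window, and Section \ref{sec:SK} the SK model. The longer proofs are in the appendices.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|P-Q\|_{\mathrm{TV}}=\sup_B|P[B]-Q[B]|$. The integral of $F$ against $Q$ is $Q[F]$. Replica indices are superscripts. The standard Gaussian distribution function is $\Phi$, so that $\erf(t)=2\Phi(\sqrt2\,t)-1$. Positive constants $K,c$ may change between occurrences. They depend on the order of the moment considered and on the fixed data in the hypotheses, but not on $k$, $M$ or $N$.

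\section{Local independence---general theorems}\label{sec:general}

Write a configuration as $(x,y)\in\R^k\times\R^{N-k}$. The Gibbs measure is proportional to $\exp(-H_N)\mu^{\otimes N}$, for a reference measure $\mu$ on $\R$.

\begin{definition}\label{def:dec}
The Hamiltonian is \emph{decomposable} at $k$ sites if
\[
-H_N(x,y)=-H^-(y)+\sum_{j\le k}x_j\,g_j\cdot w(y)+\sum_{j\le k}f_j(x_j)+\eta\sum_{i<j\le k}g_{ij}x_ix_j .
\]
Here $\eta\ge0$, the $g_j$ are standard Gaussian vectors in $\R^M$, and the $g_{ij}$ are standard Gaussians. These variables, the family $f=(f_j)$, and the \emph{cavity disorder} $(H^-,w(\cdot))$ are mutually independent. The Gibbs average associated with $H^-$ is $\cav{\cdot}$.
\end{definition}

The Hamiltonians of \cite[Definition 2.1]{WT} have this form with $\eta=0$, once their factor $\varrho/\sqrt M$ is absorbed into $w$. The extra term makes the SK model exactly decomposable.

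Fix constants $\Xi>\Upsilon\ge0$, and set
\[
s:=\Xi-\Upsilon,\qquad m:=\cav{w},\qquad
\Delta:=\big||w^1|^2-\Xi\big|+\big|w^1\cdot w^2-\Upsilon\big| .
\]
We assume that $\zeta_j(t):=\int e^{tx+sx^2/2+f_j(x)}\mu(dx)$ is finite for all $t$. Let $\pi_{j,t}$ be the probability measure $\zeta_j(t)^{-1}e^{tx+sx^2/2+f_j(x)}\mu(dx)$.

If $\Upsilon>0$, let $\hat m=m/|m|$, or a fixed unit vector when $m=0$. If $\Upsilon=0$, let $\hat m=0$. Define
\[
z_j:=g_j\cdot\hat m,\qquad \GG_j:=\pi_{j,\,g_j\cdot m},\qquad \HH_j:=\pi_{j,\sqrt\Upsilon z_j},\qquad
\GG:=\bigotimes_{j\le k}\GG_j,\qquad \HH:=\bigotimes_{j\le k}\HH_j .
\]
For $\Upsilon>0$ the $z_j$ are independent standard Gaussians, independent of $f$ and of the cavity disorder.

The next two theorems are proved in Appendix \ref{app:general}.

\begin{theorem}\label{thm:fixed}
Let the Hamiltonian be decomposable with $\eta=0$. Suppose that $\E\cav{\Delta^2}\le K_0/M$, that $|w|\le D$, and that $\zeta_j\ge1$ for all $j$. Put
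\[
C_*:=\E\int|x|\exp\Big(5(D^2+\Xi)|x|^2+\sum_{j\le k}f_j(x_j)\Big)\mu^{\otimes k}(dx).
\]
Then
\[
\E\TV{\Gk-\GG}^2\le KC_*/M .
\]
The same bound holds for $\HH$ if $\Upsilon>0$. If $\Upsilon=0$, it holds for $\HH$ with $\sqrt M$ in place of $M$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let the Hamiltonian be decomposable at $k\ge1$ sites, and suppose that
\begin{enumerate}
\item[\textup{(H1)}] $\eta\le K_0/\sqrt M$ and $\E\cav{\exp(\sqrt M\Delta/K_0)}\le2$;
\item[\textup{(H2)}] there are constants $B_n$ with $\E\,Q[|x_j|^n]\le B_n$ for all $n\ge1$, $j\le k$ and $Q\in\{\Gk,\GG,\HH\}$.
\end{enumerate}
Then for every $p\ge1$,
\[
\E\TV{\Gk-\GG}^{p}\le K\left(\frac{k}{\sqrt M}\right)^{p},
\]
where $K$ depends only on $p,\Xi,\Upsilon,K_0$ and $(B_n)$. The same bound holds for $\HH$ if $\Upsilon>0$. If $\Upsilon=0$, it holds for $\HH$ with exponent $p/2$ on the right.
\end{theorem}

\begin{remark}
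We compare these statements with \cite[Theorem 2.1]{WT}.
\begin{itemize}
\item The hypotheses of that theorem imply those of Theorem \ref{thm:fixed}, and for $k\ge2$ its constant $C$ is at least $C_*$. Since the distance is at most $1$, our bound covers all higher moments too.

\item Theorem \ref{thm:main} asks for stronger concentration and for (H2), which is automatic for bounded spins. It needs neither a bound on $w$ nor the condition $\zeta_j\ge1$.

\item Suppose that a Hamiltonian is only approximately decomposable, with a marginal whose total variation distance from that of a decomposable one has $2p$-th moment at most $R_0$. The triangle inequality then adds $KR_0$ to the bound on that moment, as in \cite{WT}. We do not improve the estimates of $R_0$ for the Gardner models.

\item In \cite{WT} the $z_j$ are stated to be independent of the disorder. For $\Upsilon>0$ and nondegenerate $\mu$, a coupling such as ours is necessary. Otherwise two independent choices of $z$ would give two different measures $\HH$, both close to $\Gk$.
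\end{itemize}
\end{remark}

\begin{remark}[Second moments do not suffice for large $k$]
Take $\mu$ uniform on $\{\pm1\}$, $f=0$ and $\eta=0$. Under $\cav{\cdot}$, let $w$ be uniform on $\{\pm M^{-1/2}\}^M$ with probability $1-1/M$. Otherwise let it be uniform on $\{\pm w_0\}$, where $w_0=3M^{-1/2}(1,\dots,1)$. The hypotheses of Theorem \ref{thm:fixed} hold with $\Xi=1$ and $\Upsilon=0$.

Let $k=\lceil\log M\rceil$. The first component contributes at most $e^{k/2}$ in expectation to $\cav{\prod_j\cosh(g_j\cdot w)}$. Since $\E\log\cosh(3Z)\ge3\sqrt{2/\pi}-\log2>1.6$, the second contributes at least $e^{0.6k}$ with high probability. So $\Gk$ is asymptotically the equal mixture of the two product measures with fields $\pm g_j\cdot w_0$. The sums of $x_j\operatorname{sign}(g_j\cdot w_0)$ over the two halves of the block then have signs that are asymptotically uniform and equal. Hence $\cD(\Gk)$ does not tend to zero.
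\end{remark}

\subsection{The likelihood ratio}

Put $\delta:=M^{-1/2}$, $\epsilon:=k\delta$ and $P:=I-\hat m\hat m^\top$. Define
\[
v:=w-m,\qquad a:=v\cdot\hat m,\qquad u:=Pv,\qquad b:=(|u|^2-s)/2 .
\]
With $g_x=\sum_jx_jg_j$, let
\[
L^0(x):=\cav{e^{g_x\cdot v-s|x|^2/2}},\qquad
L(x):=L^0(x)\,e^{\eta\sum_{i<j}g_{ij}x_ix_j},\qquad
V(x):=e^{g_x\cdot(m-\sqrt\Upsilon\hat m)} .
\]
Integrating out $y$ gives
\begin{equation}\label{eq:densities}
\Gk\propto VL\cdot\HH,\qquad \GG\propto V\cdot\HH .
\end{equation}

We enlarge the probability space by drawing $x$ from $\HH$ given the disorder, and let $\E$ include this draw. Let $\cF$ be generated by the cavity disorder, $f$ and $z$. The measure $\HH$ depends only on $(f,z)$, which has two consequences. First, $(x,z)$ is independent of the cavity disorder. Second, given $\cF$ and $x$, the $Pg_j$ and the $g_{ij}$ are independent, with laws $\mathcal N(0,P)$ and $\mathcal N(0,1)$.

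Since $g_x\cdot v=(x\cdot z)a+g_x\cdot u$, Gaussian integration gives, for every integer $l\ge0$,
\begin{equation}\label{eq:moments}
\E[L(x)^l\mid\cF,x]=\cav{e^{Y_1+Y_2+Y_4}},
\end{equation}
where
\[
Y_1=(x\cdot z)\sum_{i\le l}a^i,\qquad
Y_2=|x|^2\Big(\sum_{i\le l}b^i+\sum_{i<i'\le l}u^i\cdot u^{i'}\Big),\qquad
Y_4=\frac{l^2\eta^2}{2}\sum_{i<j\le k}x_i^2x_j^2 .
\]

\begin{lemma}\label{lem:key}
Assume \textup{(H1)} and \textup{(H2)}, and fix an even integer $n\ge2$. There is $c_n\in(0,1]$ such that the following holds whenever $k\le r\le c_n\sqrt M$, with $\cB:=\{|x|^2\le r\}$.
\begin{enumerate}
\item For $l\le n$ and every $p\ge1$,
\[
\E\cav{\big(|Y_1|+|Y_2|+Y_4^{1/2}\big)^p}\le K\epsilon^p,\qquad
\E\cav{\one_\cB\,e^{2(|Y_1|+|Y_2|+Y_4)}}\le K .
\]
\item $\|\one_\cB(L-1)\|_n\le K\epsilon$.
\item $\|\one_\cB(V-1)\|_n$ is at most $K\epsilon$ if $\Upsilon>0$, and at most $K\sqrt\epsilon$ if $\Upsilon=0$.
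\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:general}.

\section{Lower bound and critical window}\label{sec:lower}

In this section we assume the following condition, which implies (H2).
\begin{enumerate}
\item[(H3)] All the measures $e^{f_j}\mu$ equal one fixed, deterministic, finite measure. It is supported in $[-B,B]$, with $B\ge1$, and is not concentrated at a point.
\end{enumerate}
The pairs $(x_j,z_j)$ are then independent and identically distributed, and $\bar d:=\E\Var(\HH_1)>0$.

\begin{theorem}\label{thm:lower}
Let the Hamiltonian be decomposable at $k$ sites, and assume \textup{(H1)} and \textup{(H3)}. There is $c>0$ such that, if $2\le k\le c\sqrt M$, then
\[
\E\,\cD(\Gk)\ge ck/\sqrt M .
\]
\end{theorem}

\begin{proof}
For small $\epsilon$, Lemma \ref{lem:key} applies with $n=8$ and $r=B^2k$, and then $\one_\cB=1$. Draw $x,x'$ independently from $\HH$. Let $\mathcal I=\{1,\dots,\lfloor k/2\rfloor\}$, and obtain $\tilde x,\tilde x'$ from $x,x'$ by exchanging their coordinates outside $\mathcal I$. Set
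\[
\Gamma=L(x)L(x')-L(\tilde x)L(\tilde x'),\qquad
\Gamma_0=L(x)+L(x')-L(\tilde x)-L(\tilde x').
\]
For any product measure $\Pi$, the exchange preserves $\Pi^{\otimes2}$. It therefore moves $(\Gk)^{\otimes2}$ by at most $4\|\Gk-\Pi\|_{\mathrm{TV}}$. It also preserves $V(x)V(x')$, so \eqref{eq:densities} gives
\begin{equation}\label{eq:swap}
8\,\cD(\Gk)\ge\frac{\HH^{\otimes2}\big[V(x)V(x')|\Gamma|\big]}{\HH[VL]^2}.
\end{equation}
By Lemma \ref{lem:key}, $\|\Gamma\|_4\le K\epsilon$ and $\|\Gamma-\Gamma_0\|_2\le K\epsilon^2$.

We next bound $\|\Gamma_0\|_2$ from below. Write $x-x'=\xi+\xi'$, with $\xi$ supported on $\mathcal I$ and $\xi'$ on its complement. Let $\Theta=\delta\,(Pg_\xi)\cdot(Pg_{\xi'})$. The two vectors in this product are conditionally independent, so $\E\Theta^2\le\E|\xi|^2|\xi'|^2\le Kk^2$.

Let $t$ be one of $x,x',\tilde x,\tilde x'$. Tilting by $e^{g_t\cdot u}$ shifts each $Pg_j$ by $t_ju$. Hence
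\[
\E[\Theta L(t)\mid\cF,x,x']=\delta\,(t\cdot\xi)(t\cdot\xi')\cav{|u|^2e^{Y_1+Y_2+Y_4}},
\]
where the $Y_i$ are taken with $l=1$ and with $t$ in place of $x$. We have $|u|^2=s+2b$, and $\E\cav{|b|^2}\le K\delta^2$ by Lemma \ref{lem:conc}. By Lemma \ref{lem:key}(1), the last bracket is therefore within $K\epsilon$ of $s$ in $L^1$.

The sum of $(t\cdot\xi)(t\cdot\xi')$ over the four choices of $t$, with the signs of $\Gamma_0$, is $|\xi|^2|\xi'|^2$. Its expectation is $4|\mathcal I|(k-|\mathcal I|)\bar d^{\,2}\ge ck^2$. Thus
\[
\E[\Theta\Gamma_0]\ge\delta k^2(c-K\epsilon).
\]
For small $\epsilon$, Cauchy-Schwarz gives $\|\Gamma_0\|_2\ge c\epsilon$, and so $\|\Gamma\|_2\ge c\epsilon$.

By the Paley-Zygmund inequality, $|\Gamma|\ge c\epsilon$ with probability at least $c$. By Lemma \ref{lem:key}, the inequalities $V(x),V(x')\ge1/2$ and $\HH[VL]\le2$ hold outside probability $K\sqrt\epsilon$. Taking expectations in \eqref{eq:swap} finishes the proof.
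\end{proof}

To describe the critical window, let $\Sigma:=\cav{uu^\top}$. Define a symmetric $k\times k$ matrix $J$ with zero diagonal by
\[
J_{ij}:=g_i^\top\Sigma g_j+\eta g_{ij},\qquad i<j .
\]
Let $G^J$ be the probability measure proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j)\,\GG(dx)$.

\begin{theorem}\label{thm:window}
Consider a sequence of decomposable Hamiltonians satisfying \textup{(H3)}, with $M\to\infty$, $k/\sqrt M\to\kappa\in(0,\infty)$ and $\sqrt M\eta\to\eta_0<\infty$. Suppose that
\begin{enumerate}
\item $\E\cav{\exp(t\sqrt M\Delta)}$ is bounded along the sequence, for every $t>0$;
\item under $\E\cav{\cdot}$, the vector $\sqrt M\,(v^1\cdot v^2,\,v^2\cdot v^3,\,v^3\cdot v^4,\,v^4\cdot v^1)$ converges in law to $\mathcal N(0,\theta I_4)$.
\end{enumerate}
Then, in probability,
\[
\TV{\Gk-G^J}\to0\qquad\text{and}\qquad
\cD(\Gk)\to\erf\Big(\tfrac14\,\kappa\,\bar d\,\sqrt{\theta+\eta_0^2}\Big).
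\]
\end{theorem}

The proof is in Appendix \ref{app:window}.

\section{Sherrington-Kirkpatrick model}\label{sec:SK}

Let $\mu$ be uniform on $\{\pm1\}$, let $\beta>0$ and $h\ge0$, and consider
\[
-H_N=\frac{\beta}{\sqrt N}\sum_{i<j\le N}g_{ij}x_ix_j+h\sum_{i\le N}x_i .
\]
For $h>0$, let $q$ be the unique solution of $q=\E\tanh^2(h+\beta\sqrt qZ)$ \cite[Proposition 1.3.8]{Tal1}. For $h=0$, let $q=0$. Put
\[
q_4:=\E\tanh^4(h+\beta\sqrt qZ),\qquad A:=1-2q+q_4,\qquad A':=1-4q+3q_4\le A .
\]
The strict AT condition is $\beta^2A<1$. For $h=0$ it reads $\beta<1$.

\subsection{Overlap fluctuations}

Write $\langle\cdot\rangle$ for the SK Gibbs average and $\nu=\E\langle\cdot\rangle$. Define
\[
X_{ll'}:=\frac1{\sqrt N}\sum_{i\le N}(x_i^lx_i^{l'}-q),\qquad
T_{ll'}:=\frac1{\sqrt N}\sum_{i\le N}(x_i^l-\langle x_i\rangle)(x_i^{l'}-\langle x_i\rangle).
\]

\begin{proposition}\label{prop:SK}
Fix $h\ge0$ and a compact interval of positive values of $\beta$ on which $\beta^2A<1$.
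\begin{enumerate}
\item There are $\lambda,K>0$ with $\nu[\exp(\lambda X_{12}^2)]\le K$, for all $N$ and all $\beta$ in the interval.
\item Along any sequence $\beta_N\to\beta$ in the interval, $(T_{ll'})_{l<l'\le4}$ converges in law under $\nu$ to independent centered Gaussians of variance $A/(1-\beta^2A)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:SK}. For $h>0$ it uses the estimate \eqref{eq:LD} from the preprint \cite{KN}.

\subsection{Local independence and its breakdown for SK}

Take $M=N-k$, $w=\beta y/\sqrt N$, $g_j=(g_{ji})_{i>k}$, $f_j(x)=hx$ and $\eta=\beta/\sqrt N$. This puts $H_N$ in the form of Definition \ref{def:dec}. Let $\Xi=\beta^2$ and $\Upsilon=\beta^2q$. Then $\GG_j$ and $\HH_j$ are the laws on $\{\pm1\}$ with respective means
\[
\tanh\Big(h+\frac\beta{\sqrt N}\sum_{i>k}g_{ji}\cav{x_i}\Big)\qquad\text{and}\qquad\tanh(h+\beta\sqrt q\,z_j).
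\]

\begin{theorem}[Local independence threshold, SK]\label{thm:SK}
Suppose that $\beta^2A<1$.
\begin{enumerate}
\item For all $p\ge1$ and $1\le k<N$,
\[
\E\TV{\Gk-\GG}^p+\E\TV{\Gk-\HH}^p\le K(p,\beta,h)\,(k/\sqrt N)^p .
\]
\item For all large $N$ and all $2\le k\le N$, we have $\E\cD(\Gk)\ge c(\beta,h)\min(1,k/\sqrt N)$.
\item If $k/\sqrt N\to\kappa\in[0,\infty]$, then \eqref{eq:profile} holds, with $\erf(\infty)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $k\le C\sqrt N$ for a fixed $C$, and that $N$ is large. The cavity system is an SK model with $M$ spins at inverse temperature $\beta^-=\beta\sqrt{M/N}$. Let $q^-$ be its replica-symmetric overlap.

If $h>0$, Gaussian integration by parts shows that the derivative in $q$ of $\E\tanh^2(h+\beta\sqrt qZ)$ at the fixed point is $\beta^2A'<1$. The implicit function theorem gives $|q^--q|\le Kk/N\le K/\sqrt N$. This bound is trivial if $h=0$. Also $\big||w|^2-\Xi\big|=\beta^2k/N$.

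The strict AT condition persists near $\beta$. Proposition \ref{prop:SK} therefore gives (H1) and both numbered hypotheses of Theorem \ref{thm:window}, with $\theta=\beta^4A/(1-\beta^2A)$. Condition (H3) holds with $\bar d=1-q$. Since $\eta_0=\beta$,
\[
\theta+\eta_0^2=\frac{\beta^2}{1-\beta^2A}.
\]

Part 1 follows from Theorem \ref{thm:main} when $k\le\sqrt N$ and $N$ is large. In the other cases it holds after enlarging $K$. Theorem \ref{thm:lower} gives part 2 for $k\le c\sqrt N$. Theorem \ref{thm:window} gives part 3 for $0<\kappa<\infty$, and part 1 gives the case $\kappa=0$. Finally, $\cD(\Gk)$ is nondecreasing in $k$, because marginals of product measures are product measures. This gives the rest of part 2 and the case $\kappa=\infty$.
\end{proof}

\appendix

\section{Supplementary proofs for Section \ref{sec:general}}\label{app:general}

Let $Q$ be a probability measure, and let $F,F'\ge0$ have finite positive integrals. Inserting $F/Q[F']$ between the two densities gives
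\begin{equation}\label{eq:TV}
\Big\|\frac{F\cdot Q}{Q[F]}-\frac{F'\cdot Q}{Q[F']}\Big\|_{\mathrm{TV}}
\le\frac{|Q[F]-Q[F']|+Q[|F-F'|]}{2Q[F']}\le\frac{Q[|F-F'|]}{Q[F']} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $(m_0,Q)$ be either $(m,\GG)$ or $(\sqrt\Upsilon\hat m,\HH)$. Put $F(x)=\cav{e^{g_x\cdot w}}$ and $F_0(x)=e^{g_x\cdot m_0+s|x|^2/2}$. Then $\Gk\propto(F/F_0)\cdot Q$. By \eqref{eq:TV}, Jensen's inequality and $\zeta_j\ge1$,
\begin{equation}\label{eq:chi}
\TV{\Gk-Q}^2\le\int\frac{(F-F_0)^2}{F_0}\,e^{\sum_jf_j(x_j)}\mu^{\otimes k}(dx).
\end{equation}
For fixed $x$, the average of $F^2/F_0-2F+F_0$ over the $g_j$ is
\begin{equation}\label{eq:three}
\cav{e^{|x|^2U_1/2}-2e^{|x|^2U_2/2}+e^{|x|^2U_3/2}},
\end{equation}
where $U_1=|w^1+w^2-m_0|^2-s$, $U_2=|w^1|^2$ and $U_3=|m_0|^2+s$. Each $U_i$ is at most $9(D^2+\Xi)$.

The variables $w^1\cdot m-\Upsilon$ and $|m|^2-\Upsilon$ are conditional expectations of $w^1\cdot w^2-\Upsilon$. Expanding the squares therefore gives
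\[
\E\cav{(U_i-\Xi)^2}\le K\big(M^{-1}+\E|m-m_0|^2\big),\qquad
\cav{U_1-2U_2+U_3}=2|m-m_0|^2 .
\]
Apply Taylor's formula at $U_i=\Xi$, with a second-order remainder. The constant terms cancel, so the expectation of \eqref{eq:three} is at most
\[
K(|x|^2+|x|^4)\,e^{9(D^2+\Xi)|x|^2/2}\big(M^{-1}+\E|m-m_0|^2\big).
\]
Since $f$ is independent of the other disorder, the expectation of \eqref{eq:chi} is at most $KC_*(M^{-1}+\E|m-m_0|^2)$. This proves the claim for $\GG$.

For $\HH$ with $\Upsilon>0$, use $|m-m_0|\le\big||m|^2-\Upsilon\big|/\sqrt\Upsilon$. For $\Upsilon=0$, use $\E|m|^2\le\sqrt{K_0/M}$.
\end{proof}

For a function $Y$ of the cavity disorder and of replicas, write $Y=\cO(\delta)$ if $\E\cav{\exp(|Y|/(K\delta))}\le2$ for some constant $K$. By convexity, this property is preserved by finite sums and by conditional expectations.

\begin{lemma}\label{lem:conc}
Under \textup{(H1)}, each of $|m|^2-\Upsilon$, $a$, $|a|^2$, $b$ and $u^1\cdot u^2$ is $\cO(\delta)$. Under hypothesis 1 of Theorem \ref{thm:window}, these variables divided by $\delta$ have bounded exponential moments of every order.
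\end{lemma}

\begin{proof}
Taking conditional expectations shows that $w\cdot m-\Upsilon$ and $|m|^2-\Upsilon$ are $\cO(\delta)$. Hence so are $v\cdot m$, $|v|^2-s$ and $v^1\cdot v^2$.

If $\Upsilon=0$, then $a=0$. If $\Upsilon>0$, then
\[
|a|\le K\Big(|v\cdot m|+\big||m|^2-\Upsilon\big|+\big||v|^2-s\big|\Big),\qquad
|a|^2\le\sqrt s\,|a|+\big||v|^2-s\big| .
\]
The first inequality is clear when $|m|^2\ge\Upsilon/2$, and otherwise follows from $|a|\le1+|v|^2$. The second is clear when $|a|^2\le s$, and otherwise follows from $|a|\le|v|$.

Finally, $|u|^2=|v|^2-|a|^2$ and $u^1\cdot u^2=v^1\cdot v^2-a^1a^2$, with $2|a^1a^2|\le|a^1|^2+|a^2|^2$. The same steps prove the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
\emph{Part 1.} By (H2), $\|x\cdot z\|_p$ and $\||x|^2\|_p$ are at most $Kk$. The first bound follows from Lemma \ref{lem:conc}.

On $\cB$ we have $|Y_1|\le\sqrt r\,|z|\sum_i|a^i|$ and $Y_4\le K(r\delta)^2$. The vector $z$ is independent of the cavity disorder, and $\E e^{t|z|}\le e^{t\sqrt k+t^2/2}$ for $t\ge0$ by Gaussian concentration. Integrating over $z$ and using $k\le r$, we get
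\begin{equation}\label{eq:expbound}
\E\cav{\one_\cB\,e^{2(|Y_1|+|Y_2|+Y_4)}}\le e^{K(r\delta)^2}\,\E\cav{e^{KrY}},
\end{equation}
where
\[
Y=\sum_{i\le n}\big(|a^i|+|a^i|^2+|b^i|\big)+\sum_{i<i'\le n}|u^i\cdot u^{i'}|=\cO(\delta).
\]
The right side of \eqref{eq:expbound} is bounded once $r\delta\le c_n$.

\emph{Part 2.} For $0\le\tau\le1$, set
\[
L_\tau:=\cav{\exp\Big(\tau g_x\cdot v-\tau^2s|x|^2/2+\tau^2\eta\sum_{i<j}g_{ij}x_ix_j\Big)} .
\]
As in \eqref{eq:moments}, for $x\in\cB$,
\begin{equation}\label{eq:Psi}
\Psi(\tau):=\E[(L_\tau-1)^n\mid\cF,x]=\sum_{l=0}^n\binom nl(-1)^l\cav{e^{\tau Y_1+\tau^2Y_2+\tau^4Y_4}},
\end{equation}
where the $Y_i$ depend on $l$.

By (H1), $|v|^2$ almost surely has an exponential moment under $\cav{\cdot}$. Since $\cav{v}=0$, the inequality $|e^t-1-t|\le t^2e^{|t|}$ shows that $L_\tau-1=O(\tau^2)$ in conditional $L^n$ as $\tau\to0$. Thus $\Psi(\tau)=O(\tau^{2n})$.

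Put $\omega=Y_1^2+|Y_2|+Y_4^{1/2}$. For $1\le j\le4$, the $j$-th derivative in $\tau$ of the exponent in \eqref{eq:Psi} is at most $K(\omega^{j/2}+\omega^2)$ in absolute value. Higher derivatives vanish. Hence
\[
\Big|\partial_\tau^{2n}e^{\tau Y_1+\tau^2Y_2+\tau^4Y_4}\Big|\le K(\omega^n+\omega^{4n})\,e^{|Y_1|+|Y_2|+Y_4}.
\]
Part 1 justifies differentiating under the bracket. The derivatives of $\Psi$ at $0$ of order less than $2n$ vanish, so Taylor's formula gives
\[
\Psi(1)\le K\sum_{l\le n}\cav{(\omega^n+\omega^{4n})\,e^{|Y_1|+|Y_2|+Y_4}} .
\]
By Cauchy-Schwarz, part 1 and $\epsilon\le1$, we obtain $\E[\one_\cB\Psi(1)]\le K\epsilon^n$.

\emph{Part 3.} If $\Upsilon>0$, then $\log V=(x\cdot z)(|m|-\sqrt\Upsilon)$. Both $|m|-\sqrt\Upsilon$ and its square are bounded in absolute value by $K\big||m|^2-\Upsilon\big|=\cO(\delta)$. The argument used for $Y_1$ gives $\|\log V\|_{2n}\le K\epsilon$. After decreasing $c_n$, it also gives $\E[\one_\cB e^{2n|\log V|}]\le K$.

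If $\Upsilon=0$, then given $\cF$ and $x$, the variable $\log V$ is centered Gaussian with variance $|x|^2|m|^2$. Since $|m|^2=\cO(\delta)$, the same two bounds hold with $\sqrt\epsilon$ in place of $\epsilon$. In both cases we conclude with $|e^t-1|\le|t|e^{|t|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may take $p$ to be an integer. We may also assume $\epsilon\le c_{2p}$, since the distance is at most $1$. Apply Lemma \ref{lem:key} with $n=2p$ and $r=c_{2p}\sqrt M$.

For $Q\in\{\Gk,\GG,\HH\}$, conditioning on $\cB$ moves $Q$ by $Q[\cB^c]$ in total variation. By (H2),
\[
\big\|Q[\cB^c]\big\|_p\le r^{-1}\sum_{j\le k}\big\|Q[x_j^2]\big\|_p\le K\epsilon .
\]
By Markov's inequality, the bounds $\HH[\cB^c]\le1/4$ and $\HH[\one_\cB|V-1|]\le1/4$ hold outside probability $K\epsilon^p$. When they hold, $\HH[\one_\cB V]\ge1/2$. Then \eqref{eq:densities} and \eqref{eq:TV} give
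\[
\TV{\Gk[\,\cdot\mid\cB]-\GG[\,\cdot\mid\cB]}\le2\,\HH\big[\one_\cB V|L-1|\big],\qquad
\TV{\GG[\,\cdot\mid\cB]-\HH[\,\cdot\mid\cB]}\le2\,\HH\big[\one_\cB|V-1|\big].
\]
The first right side has $L^p$ norm at most $2\|\one_\cB V\|_{2p}\|\one_\cB(L-1)\|_{2p}\le K\epsilon$. The second is controlled by Lemma \ref{lem:key}(3).
\end{proof}

\section{Supplementary proofs for Section \ref{sec:lower}}\label{app:window}

We first compute $\cD$ for a product measure perturbed by a weak deterministic pair interaction.

\begin{lemma}\label{lem:quad}
Consider a sequence of product probability measures $Q$ on $[-B,B]^k$, with mean vectors $\bar x$ and coordinate variances $d_j$. Let $\ell\in\R^k$, and let $J$ be symmetric with zero diagonal. Suppose that
\begin{equation}\label{eq:Jcond}
|\ell|+\|J\|_{\HS}=O(1),\qquad\|J\|_{\op}\to0,\qquad\sum_{i<j}J_{ij}^2d_id_j\to\sigma^2>0 .
\end{equation}
Put $S=\frac12(x-\bar x)^\top J(x-\bar x)$ and $\cL=\exp(S+\ell\cdot(x-\bar x))$. Let $\tilde Q\propto\cL\cdot Q$. Then $Q[\cL]\ge1$, $Q[\cL^2]=O(1)$, and $\cD(\tilde Q)\to2\Phi(\sigma/2)-1$.
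\end{lemma}

\begin{proof}
Jensen's inequality gives $Q[\cL]\ge1$. The Hanson-Wright inequality \cite[Theorem 1.1]{RV} states that
\[
Q[|S|>t]\le2\exp\big(-c\min(t^2/\|J\|_{\HS}^2,\ t/\|J\|_{\op})\big).
\]
So every fixed exponential moment of $S$ is bounded along the sequence. The same holds for $\ell\cdot(x-\bar x)$ by Hoeffding's lemma. Hence $Q[\cL^2]=O(1)$.

\emph{Claim.} Let $\Pi$ be any sequence of product measures on $[-B,B]^k$ with $\limsup\|\Pi-Q\|_{\mathrm{TV}}<1$. Then $S$ converges in law under $\Pi$ to $\mathcal N(0,\sigma^2)$.

To prove this, let $\rho_j=\int\sqrt{d\Pi_j\,dQ_j}$. We have $\prod_j\rho_j\ge1-\|\Pi-Q\|_{\mathrm{TV}}$, and $\|\Pi_j-Q_j\|_{\mathrm{TV}}^2\le1-\rho_j^2\le-2\log\rho_j$. So the mean and variance vectors $\bar x',d'$ of $\Pi$ satisfy $|\bar x'-\bar x|+|d'-d|=O(1)$.

Let $S'=\frac12(x-\bar x')^\top J(x-\bar x')$. Since $\|J\|_{\op}\to0$, we have $S-S'\to0$ in $L^2(\Pi)$. Put $r_i=\sum_jJ_{ij}^2\le\|J\|_{\op}^2$. Then
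\[
\Big|\sum_{i<j}J_{ij}^2(d_i'd_j'-d_id_j)\Big|\le K|d'-d|\Big(\sum_ir_i^2\Big)^{1/2}\to0,
\]
so the variance of $S'$ tends to $\sigma^2$.

Now replace the coordinates of $x-\bar x'$, one at a time, by centered Gaussians with the same variances. The form $S'$ is affine in each coordinate. For a test function with bounded third derivative, the total error is therefore at most $K\sum_ir_i^{3/2}\to0$. The resulting Gaussian quadratic form is centered and its eigenvalues tend uniformly to zero. Diagonalizing it and applying Lyapunov's theorem proves the claim.

\emph{Upper bound.} The product measure $Q'\propto e^{\ell\cdot x}\cdot Q$ has a density bounded in $L^2(Q)$, so the claim applies to it. Also $\tilde Q\propto e^S\cdot Q'$, and $e^S$ is bounded in $L^2(Q')$. It follows that
\[
\TV{\tilde Q-Q'}\to\tfrac12\E\big|e^{\sigma Z-\sigma^2/2}-1\big|=2\Phi(\sigma/2)-1,\qquad
\tilde Q[S>\sigma^2/2]\to\Phi(\sigma/2).
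\]

\emph{Lower bound.} Let $\Pi$ be any sequence of product measures. Projecting each coordinate onto $[-B,B]$ does not increase the distance to $\tilde Q$, so we may assume that $\Pi$ lives on the cube. Pass to a subsequence along which $\|\Pi-Q\|_{\mathrm{TV}}$ converges.

If the limit is $1$, then $\|\Pi-\tilde Q\|_{\mathrm{TV}}\to1$, because $\tilde Q[E]\le K\sqrt{Q[E]}$ for every set $E$. Otherwise the claim gives $\Pi[S>\sigma^2/2]\to1-\Phi(\sigma/2)$. In both cases $\liminf\|\Pi-\tilde Q\|_{\mathrm{TV}}\ge2\Phi(\sigma/2)-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Limits of random quantities in this proof are in probability.

\emph{Step 1: consequences of the four-cycle hypothesis.} Let $U_{ll'}=\sqrt M\,u^l\cdot u^{l'}$. By Lemma \ref{lem:conc}, these variables have bounded exponential moments of every order, and $\sqrt Ma^la^{l'}\to0$. So $(U_{12},U_{23},U_{34},U_{41})$ converges in law to $\mathcal N(0,\theta I_4)$, along with its moments and exponential moments. In particular,
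\begin{align*}
M^2\,\E\Tr\Sigma^4&=\E\cav{U_{12}U_{23}U_{34}U_{41}}\to0,\\
\E\cav{(Mu^\top\Sigma u-\theta)^2}&=\E\cav{(U_{12}^2-\theta)(U_{23}^2-\theta)}\to0 .
\end{align*}
Hence $\sqrt M\|\Sigma\|_{\op}\to0$ and $M\Tr\Sigma^2\to\theta$. Since $\Tr\Sigma\to s$, we also have $\theta\ge s^2>0$.

By the law of large numbers, $|x|^2/\sqrt M\to\lambda$ and $x\cdot z/\sqrt M\to\lambda'$ for constants $\lambda>0$ and $\lambda'$. Regard $\mathcal K_{12}=e^{\lambda U_{12}}-e^{\lambda^2\theta/2}$ as a symmetric kernel on $L^2(\cav{\cdot})$. Then
\begin{equation}\label{eq:kernel}
\E\|\mathcal K\|_{\op}^4\le\E\cav{\mathcal K_{12}\mathcal K_{23}\mathcal K_{34}\mathcal K_{41}}\to0 .
\end{equation}

\emph{Step 2: expansion of $L$.} Write $\varphi(u)=e^{g_x\cdot u-|x|^2|u|^2/2}$, so that
\[
L^0=\cav{e^{(x\cdot z)a+|x|^2b}\varphi(u)} .
\]
Let $\E'$ denote expectation given $\cF$ and $x$. For $u,u'$ in the range of $P$, we have $\E'\varphi(u)=1$ and $\E'[\varphi(u)\varphi(u')]=e^{|x|^2u\cdot u'}$. Define
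\[
W:=e^{\sqrt M(\lambda'a+\lambda b)}\,\one\{Mu^\top\Sigma u\le\theta+1\},\qquad
\tilde L:=\cav{W\varphi(u)},\qquad
\cE:=\int\varphi\,d\mathcal N(0,\Sigma).
\]
By Step 1 and Lemma \ref{lem:conc}, both $\cav{|W|^2}$ and $\log\cav{W}$ are tight, and
\[
\E'|L^0-\tilde L|\le\cav{\big|e^{(x\cdot z)a+|x|^2b}-W\big|}\to0 .
\]
The event $|x|^2\|\Sigma\|_{\op}\le1/2$ has probability tending to $1$. On it,
\begin{align*}
\E'[\tilde L^2]&=\cav{W(y^1)W(y^2)e^{|x|^2u^1\cdot u^2}}=e^{\lambda^2\theta/2}\big(\cav{W}\big)^2+o(1),\\
\E'[\tilde L\cE]&=\cav{We^{|x|^4u^\top\Sigma u/2}}=e^{\lambda^2\theta/2}\cav{W}+o(1),\\
\E'[\cE^2]&=\det(I-|x|^4\Sigma^2)^{-1/2}=e^{\lambda^2\theta/2}+o(1).
\end{align*}
In the first line we used the exponential moments of $U_{12}$ to replace $|x|^2$ by $\lambda\sqrt M$, and then applied \eqref{eq:kernel}. In the second line the indicator in $W$ keeps the exponent bounded. Together these give $L^0-\cav{W}\cE\to0$.

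Let $t_i$ be the eigenvalues of $|x|^2\Sigma$, so that $\max_it_i\to0$ and $\sum_it_i^2\to\lambda^2\theta$. For $t_i>0$, let $\xi_i$ be the corresponding coordinate of $g_x/|x|$. Under $\E'$ these are independent standard Gaussians. Computing the Gaussian integral and expanding in $t_i$,
\[
\log\cE=\frac12\sum_i\Big(\frac{t_i\xi_i^2}{1+t_i}-\log(1+t_i)\Big)
=\frac12\sum_it_i(\xi_i^2-1)-\frac{\lambda^2\theta}4+o(1).
\]
In particular $\log\cE$ is tight. Moreover,
\[
\sum_it_i(\xi_i^2-1)=\sum_{i\ne j}x_ix_j\,g_i^\top\Sigma g_j+\sum_jx_j^2\big(g_j^\top\Sigma g_j-\Tr\Sigma\big).
\]
The last sum is centered, with conditional variance at most $Kk\Tr\Sigma^2\to0$. The term $\eta\sum_{i<j}g_{ij}x_ix_j$ has bounded variance. We conclude that $\log L$ is tight and
\begin{equation}\label{eq:logL}
\log L(x)=\tfrac12x^\top Jx+\log\cav{W}-\lambda^2\theta/4+o(1).
\end{equation}

\emph{Step 3: the matrix $J$.} Let $\bar x$ and $(d_j)$ be the means and variances of $\HH$. They are bounded and $\cF$-measurable, and $k^{-1}\sum_jd_j\to\bar d$.

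Given $\cF$, the $J_{ij}$ with $i<j$ are centered and uncorrelated. Their variance is $\gamma^2=\Tr\Sigma^2+\eta^2$, where $M\gamma^2\to\theta+\eta_0^2$. Their fourth moments are at most $K\gamma^4$, and entries with disjoint index pairs are independent. Also $\E[J_{12}J_{23}J_{34}J_{41}\mid\cF]=\Tr\Sigma^4$. Therefore
\begin{gather*}
\E\big[\|J\|_{\HS}^2+|J\bar x|^2\mid\cF\big]\le Kk^2\gamma^2,\qquad
\E[\Tr J^4\mid\cF]\le k^4\Tr\Sigma^4+Kk^3\gamma^4\to0,\\
\Var\Big(\sum_{i<j}J_{ij}^2d_id_j\ \Big|\ \cF\Big)\le Kk^3\gamma^4\to0 .
\end{gather*}
Set $\ell_j=(J\bar x)_j+g_j\cdot(m-\sqrt\Upsilon\hat m)$. Since $k\,\E|m-\sqrt\Upsilon\hat m|^2\le k\,\E\big||m|^2-\Upsilon\big|\le K$, the norm $|\ell|$ is tight. So \eqref{eq:Jcond} holds in probability for $Q=\HH$, with
\[
\sigma^2=\tfrac12\kappa^2\bar d^{\,2}(\theta+\eta_0^2).
\]
For this choice of $\ell$ we have $\tilde Q=G^J$. Lemma \ref{lem:quad} holds for every deterministic sequence, so its conclusions hold here in probability. Thus $\cD(G^J)\to2\Phi(\sigma/2)-1$, which is the stated limit.

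\emph{Step 4: conclusion.} By \eqref{eq:logL}, $VL=\mathcal Z\cL\,e^{o(1)}$ for some $\mathcal Z$ depending only on the disorder. Since $\log V$, $\log L$ and $\log\cL$ are tight, so is $\log\mathcal Z$. Hence $VL/\mathcal Z-\cL\to0$.

Take $r=B^2k=O(\sqrt M)$ in \eqref{eq:expbound} and in the proof of Lemma \ref{lem:key}(3). With \eqref{eq:moments} and the second assertion of Lemma \ref{lem:conc}, this shows that $\|L\|_4$ and $\|V\|_4$ are bounded. So $\HH[(VL/\mathcal Z-\cL)^2]$ is tight, and it follows that $\HH[|VL/\mathcal Z-\cL|]\to0$. As $\HH[\cL]\ge1$, inequality \eqref{eq:TV} gives $\|\Gk-G^J\|_{\mathrm{TV}}\to0$. The limit of $\cD(\Gk)$ follows because $\cD$ is $1$-Lipschitz in total variation.
\end{proof}

\section{Supplementary proofs for Section \ref{sec:SK}}\label{app:SK}

The proof of Proposition \ref{prop:SK} uses two known inputs.

\paragraph{A large deviation bound.}
For every $t>0$ there are $K,c>0$, uniform over the interval of $\beta$, such that
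\begin{equation}\label{eq:LD}
\nu\big[|X_{12}|\ge t\sqrt N\big]\le Ke^{-cN}.
\end{equation}
For $h>0$ this is \cite[(1.17)]{KN}, which holds uniformly on compact subsets of $\{\beta>0,\ h>0,\ \beta^2A<1\}$.

For $h=0$ and $\beta<1$ it follows from a second moment computation. Let $Z_N$ be the partition function. By \cite{ALR}, $N^{-1}(\E\log Z_N-\log\E Z_N)\to0$, and the convergence is locally uniform in $\beta$ by convexity. Gaussian concentration then gives $Z_N\ge e^{-\varepsilon N}\E Z_N$ outside an exponentially small event, for each $\varepsilon>0$. On the other hand,
\[
\E\Big[Z_N^2\big\langle\one\{|X_{12}|\ge t\sqrt N\}\big\rangle\Big]\le(N+1)e^{-(1-\beta^2)Nt^2/2}(\E Z_N)^2 .
\]
Choosing $\varepsilon$ small proves \eqref{eq:LD}.

\paragraph{The cavity interpolation.}
Let $\varepsilon_l=x_N^l$ and $X^-_{ll'}=X_{ll'}-\varepsilon_l\varepsilon_{l'}/\sqrt N$. Talagrand \cite[Section 1.6]{Tal1} constructs, for every $\beta$, averages $(\nu_t)_{0\le t\le1}$ with $\nu_1=\nu$ and the following properties.

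Under $\nu_0$, the $\varepsilon_l$ are independent of the first $N-1$ spins. Given a standard Gaussian $Z$, they are independent with mean $\tanh(h+\beta\sqrt qZ)$. For a function $F$ of $n$ replicas, $\nu_t[|F|]\le K\nu[|F|]$ and
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\nu_t[F]=\frac{\beta^2}{\sqrt N}\sum_{l<l'\le n+2}c_{ll'}\,\nu_t\big[F\varepsilon_l\varepsilon_{l'}X^-_{ll'}\big].
\end{equation}
Here $c_{ll'}=1$ for $l'\le n$, $c_{l,n+1}=-n$, and $c_{n+1,n+2}=n(n+1)/2$. The other coefficients vanish.

Let $\chi$ be a bounded function of $\varepsilon_1,\dots,\varepsilon_n$ with $\nu_0[\chi]=0$. Let $F^-$ depend only on the first $N-1$ spins of $n$ replicas. Expand $\nu_t[\chi F^-]$ at $t=0$ with a second-order remainder. Then use \eqref{eq:deriv} to replace $\nu_0[X^-_{ll'}F^-]$ by $\nu[X^-_{ll'}F^-]$. This gives
\begin{equation}\label{eq:cavity}
\sqrt N\,\nu[\chi F^-]=\beta^2\sum_{l<l'\le n+2}c_{ll'}\,\nu_0[\chi\varepsilon_l\varepsilon_{l'}]\,\nu[X^-_{ll'}F^-]
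+O\Big(\frac1{\sqrt N}\sum_{l<l'\le n+4}\nu\big[|F^-|(X^-_{ll'})^2\big]\Big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:SK}]
\emph{Part 1.} Let $0<\lambda\le1$ and $\phi(t)=te^{\lambda t^2}$. Write $X=X_{12}$, $F=\phi(X)$ and $F^-=\phi(X^-_{12})$. Define
\[
\psi:=\big(\nu[X_{12}F],\ \nu[X_{13}F],\ \nu[X_{34}F]\big)^\top,\qquad
\mathcal R:=\nu\Big[\big(1+\lambda X^2+N^{-1/2}|X|^3\big)e^{\lambda X^2}\Big].
\]
By symmetry among sites, the entries of $\psi$ equal $\sqrt N\nu[\chi F]$ with $\chi=\varepsilon_1\varepsilon_2-q$, $\varepsilon_1\varepsilon_3-q$ and $\varepsilon_3\varepsilon_4-q$. We apply \eqref{eq:cavity} to these, with $n=2,3,4$ respectively.

All errors are $O(\mathcal R)$, uniformly in $\lambda$. Indeed, $|X_{ll'}|\le2\sqrt N$ and $|X_{ll'}-X^-_{ll'}|\le N^{-1/2}$, so
\[
\sqrt N|F-F^-|+|X_{ll'}F-X^-_{ll'}F^-|\le K(1+\lambda X^2)e^{\lambda X^2}.
\]
For the remainder in \eqref{eq:cavity}, use $|\phi(t)|t'^2\le|\phi(t)|t^2+|\phi(t')|t'^2$ and symmetry among replicas.

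The number $\nu_0[\chi\varepsilon_l\varepsilon_{l'}]$ equals $\alpha_2=1-q^2$, $\alpha_1=q-q^2$ or $\alpha_0=q_4-q^2$. The subscript counts the indices that $\{l,l'\}$ shares with $\chi$. Collecting terms gives $\psi=\beta^2\mathsf A\psi+O(\mathcal R)$, where
\[
\mathsf A=\begin{pmatrix}
\alpha_2&-4\alpha_1&3\alpha_0\\
\alpha_1&\alpha_2-2\alpha_1-3\alpha_0&6\alpha_0-3\alpha_1\\
\alpha_0&4\alpha_1-8\alpha_0&\alpha_2-8\alpha_1+10\alpha_0
\end{pmatrix}.
\]
The vector $(1,-2,1)$ is a left eigenvector with eigenvalue $A$. The vector $(1,1,1)^\top$ is orthogonal to it, and is a right eigenvector with eigenvalue $A'$. The trace is $A+2A'$, so the eigenvalues are $A,A',A'$. Hence $\det(I-\beta^2\mathsf A)\ge(1-\beta^2A)^3$, and
\[
\nu\big[X^2e^{\lambda X^2}\big]\le K_1\mathcal R
\]
for a constant $K_1\ge1$ independent of $\lambda$ and $N$.

Take $t=1/(4K_1)$ in \eqref{eq:LD}, and choose $\lambda\le\min(1/(4K_1),c/8)$. On $\{|X|<t\sqrt N\}$ we have $N^{-1/2}|X|^3\le X^2/(4K_1)$. On the complement, the cubic term contributes at most $KNe^{4\lambda N-cN}\le K$ to $\mathcal R$. It follows that
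\[
\nu\big[X^2e^{\lambda X^2}\big]\le2K_1\,\nu\big[e^{\lambda X^2}\big]+K .
\]
Since $4K_1e^{\lambda X^2}\le X^2e^{\lambda X^2}+K$ pointwise, this proves part 1.

\emph{Part 2.} By part 1, all moments of the $X_{ll'}$ are bounded. Let $F$ be a polynomial in $(X_{ll'})_{l<l'\le n}$, and let $F^-$ be the same polynomial in the $X^-_{ll'}$. Take
\[
\chi=(\varepsilon_1-\varepsilon_{n+1})(\varepsilon_2-\varepsilon_{n+2}),\qquad
\tilde X=X_{12}-X_{1,n+2}-X_{2,n+1}+X_{n+1,n+2}.
\]
By symmetry among sites, $\nu[\tilde XF]=\sqrt N\nu[\chi F]$.

The number $\nu_0[\chi\varepsilon_l\varepsilon_{l'}]$ vanishes unless $\{l,l'\}$ meets both $\{1,n+1\}$ and $\{2,n+2\}$. For those four pairs it equals $A$ times the sign of $X_{ll'}$ in $\tilde X$. So \eqref{eq:cavity}, with $n+2$ replicas, gives
\[
\sqrt N\nu[\chi F^-]=\beta^2A\,\nu[\tilde XF]+O(N^{-1/2}).
\]
Write $\partial_{ll'}$ for the derivative in $X_{ll'}$. Taylor's formula and \eqref{eq:deriv} give
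\[
\sqrt N\nu[\chi(F-F^-)]=\sum_{l<l'\le n}\nu_0[\chi\varepsilon_l\varepsilon_{l'}]\,\nu[\partial_{ll'}F]+O(N^{-1/2})
=A\,\nu[\partial_{12}F]+O(N^{-1/2}).
\]
Adding the last two displays,
\begin{equation}\label{eq:Stein}
\nu[\tilde XF]=\frac A{1-\beta^2A}\,\nu[\partial_{12}F]+O(N^{-1/2}).
\end{equation}

Now let $\mathsf p$ be a monomial in $(T_{ll'})_{l<l'\le4}$. Form $F$ by replacing each factor $T_{ll'}$ with $X_{ll'}-X_{li'}-X_{l'i}+X_{ii'}$, using two new replicas $i,i'$ for each factor. Averaging over the new replicas recovers $T_{ll'}$. So \eqref{eq:Stein} becomes
\[
\nu[T_{12}\,\mathsf p]=\frac A{1-\beta^2A}\,\nu\Big[\frac{\partial\mathsf p}{\partial T_{12}}\Big]+O(N^{-1/2}),
\]
uniformly in $\beta$, and likewise for the other pairs. This is the recursion for the joint moments of independent centered Gaussians of variance $A/(1-\beta^2A)$. Induction on the degree and the method of moments prove part 2.
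\end{proof}

\end{document}
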